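\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb,latexsym}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\newcommand{\op}{\mathrm{op}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Antipodal codes and wide planks]{Optimal antipodal codes with $n+1$ pairs in high dimensions and a sharp \v{S}id\'ak inequality for wide planks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the \v{S}id\'ak inequality, a code of at most $n$ antipodal pairs of given lengths in $\mathbb R^n$ has the least error probability in Gaussian noise when the pairs are orthogonal. We treat the first case in which orthogonality is impossible. For $n+1$ pairs of equal energy, we prove that a regular simplex together with its negative is the unique optimal antipodal code, at every energy if $n$ exceeds an absolute constant, and in every dimension if the energy exceeds an absolute constant. This is deduced from a sharp \v{S}id\'ak inequality for singular covariance matrices: there is an absolute $t_0$ such that, for all $n\ge 2$ and $t\ge t_0$, an intersection of $n+1$ symmetric planks of half-width $t$ in $\mathbb R^n$ has the least Gaussian measure exactly when the normals form a regular simplex up to signs.
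\end{abstract}

\maketitle

\section{Introduction}

Let one of $N$ equiprobable vectors $v_i\in\mathbb R^n$ be sent through a channel that adds a standard Gaussian vector. The receiver who chooses the nearest $v_i$ is right with probability
\begin{equation}
\label{eq:P}
P(v_1,\ldots,v_N)=\frac{1}{N(2\pi)^{n/2}}\int_{\mathbb R^n}\max_i e^{-|x-v_i|^2/2}\,dx .
\end{equation}

Balitskiy, Karasev, and Tsigler~\cite{bkt} proposed to maximize $P$ by slicing it into Gaussian measures of polyhedra. For $n+1$ vectors of equal length this reduces the weak simplex conjecture to their conjecture on the Gaussian measure of a simplex containing a given ball. Both conjectures were recently proved by Mulgund~\cite{mul1,mul2}, and the stronger statement about spherical caps by Jin, Li, Tan, and Wang~\cite{jltw}.

For an \emph{antipodal} code $\{\pm v_i\}$ the slices are intersections of symmetric planks. The \v{S}id\'ak--Khatri inequality~\cite{sidak1967,khatri} then shows that orthogonal pairs are optimal~\cite[Theorem~3.2]{bkt}, provided there are at most $n$ of them. With more pairs the inequality is no longer sharp. Configurations with the largest minimal distance are known in many cases~\cite{welch,bukhcox}, but they only govern the limit of infinite energy, and even there they need not minimize the error probability~\cite{zlatanov}.

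Here we find the exact optimum for $n+1$ pairs, outside a bounded set of dimensions and energies. Throughout, $n\ge2$ and $m=n+1$. We call unit vectors $u_1,\ldots,u_m\in\mathbb R^n$ \emph{regular} if, after changing the signs of some of them, they are the vertices of a regular simplex centered at the origin.

\begin{theorem}
\label{theorem:codes}
There is an absolute constant $C_1$ such that, whenever $E>0$ and $n+E\ge C_1$, the maximum of $P(\pm\sqrt E u_1,\ldots,\pm\sqrt E u_{n+1})$ over unit vectors $u_i\in\mathbb R^n$ is attained at the regular configurations and only at them. In particular, for $n\ge C_1$ this holds at every energy $E$.
\end{theorem}

\begin{corollary}
\label{corollary:width}
For $n\ge C_1$, among origin-symmetric polytopes with at most $2n+2$ vertices in the unit ball of $\mathbb R^n$, the mean width is maximal exactly for the convex hull of $S\cup(-S)$, where $S$ is an inscribed regular simplex.
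\end{corollary}

The main work concerns a single slice. Let $\gamma_n$ be the standard Gaussian measure, let $\phi$ be the density of $\gamma_1$, and put $p=p(t)=\gamma_1([-t,t])$ and
$$
F_t(u)=\gamma_n\{x: |x\cdot u_i|\le t,\ i=1,\ldots,m\},\qquad
\delta(u)=\sum_{i\ne j}(u_i\cdot u_j)^2-\frac mn .
$$
The Welch bound~\cite{welch} says that $\delta(u)\ge0$. Equality holds precisely for regular configurations, see Section~\ref{section:slicing}. Write $F_t^*$ for the value of $F_t$ on them.

\begin{theorem}
\label{theorem:planks}
There is an absolute constant $t_0$ such that for every $n\ge2$, every $t\ge t_0$, and all unit vectors $u_1,\ldots,u_{n+1}\in\mathbb R^n$,
$$
F_t(u)\ge F_t^*+p^{\,n+1}e^{-t^2}\min\{1,\delta(u)\}.
$$
\end{theorem}

Thus, for $t\ge t_0$, among origin-symmetric polyhedra with at most $2n+2$ facets containing the centered ball of radius $t$, the least Gaussian measure belongs to $S\cap(-S)$, where $S$ is a circumscribed regular simplex. This is the symmetric counterpart, for wide planks, of \cite[Conjecture~3.3]{bkt}. It also tells exactly how much the \v{S}id\'ak inequality gains from one linear dependence.

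\begin{corollary}
\label{corollary:constant}
Let $t\ge t_0$ and $z=2t\phi(t)/p$. If $X_1,\ldots,X_k$ are linearly dependent, jointly Gaussian, standard normal variables, then
$$
\PP(|X_1|\le t,\ldots,|X_k|\le t)>\frac{e^{-z/2}}{\sqrt{1-z}}\;p^k .
$$
The factor in front of $p^k$ is the largest possible one that does not depend on $k$.
\end{corollary}

\begin{remark}
We do not compute $t_0$ and $C_1$; the values given by the proof are very large. The case $t<t_0$ is left open, see Section~\ref{section:remarks}.
\end{remark}

For fixed $n$ and $t\to\infty$, Theorem~\ref{theorem:planks} is a perturbation of the Welch bound. The difficulty is to make $t_0$ independent of $n$. When $t$ is fixed and $n$ grows, a typical point lies outside a positive fraction of the planks, so the inclusion--exclusion formula cannot be truncated. There are also close competitors: a regular configuration in $\mathbb R^{n-1}$ with one orthogonal vector added has $\delta=1/(n(n-1))$.

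We use instead a series for $F_t$ whose terms count closed walks weighted by the correlations. We can control it while the matrix of \emph{absolute values} of the off-diagonal correlations has spectral radius at most $1$. The regular simplex lies on the boundary of this region. Other configurations are brought to the boundary by shrinking the correlations and narrowing the planks at the same time. The narrowing pays for the signs of the correlations.

Section~\ref{section:slicing} deduces Theorem~\ref{theorem:codes} and Corollary~\ref{corollary:width} from Theorem~\ref{theorem:planks}. Section~\ref{section:shrinking} describes the shrinking. The series is introduced in Section~\ref{section:series} and estimated near the simplex in Section~\ref{section:near}. Section~\ref{section:proof} proves Theorem~\ref{theorem:planks} and Corollary~\ref{corollary:constant}, and Section~\ref{section:remarks} discusses the hypotheses.

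\section{Slicing the error probability}
\label{section:slicing}

The letters $C,c$ denote positive absolute constants that may change from line to line. Unless stated otherwise, $A$, $N$, $Q$ are real symmetric $m\times m$ matrices with zero diagonal. We write $\|A\|$ for the Frobenius norm, $\|A\|_{\op}$ for the operator norm, and $|A|$ for the matrix of absolute values of the entries $a_{ij}$. Put $\delta(A)=\|A\|^2-m/n$.

The Gram matrix of $u_1,\ldots,u_m$ will be written as $I-A$. It is singular, so $A$ has eigenvalue $1$, and $\delta(A)=\delta(u)$. The regular simplex corresponds to the matrix $A_*$ with all off-diagonal entries $1/n$. We need a stable form of the Welch bound.

\begin{lemma}
\label{lemma:welch}
Let $Aa=a$ for a unit vector $a$ with nonnegative coordinates. Then $\delta=\delta(A)\ge0$. If $\delta\le1$ and $\beta_i$ are the lengths of the rows of $A-A_*$, then
$$
\sum_i\beta_i^2\le Cm\delta,\qquad \sum_i\beta_i^4\le C\delta,\qquad \Bigl|\sum_{i,j}(A-A_*)_{ij}\Bigr|\le 3m^2\delta .
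$$
\end{lemma}

\begin{proof}
The other $n$ eigenvalues of $A$ have mean $-1/n$. Hence $\Delta=A-\frac mn aa^T+\frac1n I$ satisfies $\|\Delta\|^2=\delta$. Its diagonal gives $\sum_i(a_i^2-1/m)^2\le\delta$. Put $a_*=m^{-1/2}(1,\ldots,1)$ and $b=a-a_*$. Since $a_i\ge0$, we have $|a_i^2-1/m|\ge\max\{|b_i|/\sqrt m,\,b_i^2\}$. So
$$
|b|^2\le m\delta,\qquad \sum_i b_i^4\le\delta .
$$
Now $A-A_*=\Delta+\frac mn(aa^T-a_*a_*^T)$, whence $\beta_i\le|\Delta_i|+2|b_i|+2|b|/\sqrt m$, where $\Delta_i$ is the $i$th row of $\Delta$. This and $|b|^2\le2$ give the first two inequalities. The sum in the third one equals $-m\,a_*^T(I-A)a_*=-m\,b^T(I-A)b$, and $\|I-A\|_{\op}\le3$.
\end{proof}

\begin{lemma}
\label{lemma:vectors}
If $\delta(u)\le1$ then, after changing signs of the $u_i$, there is a regular simplex $u_1^*,\ldots,u_m^*$ on the unit sphere with $|u_i-u_i^*|^2\le Cm\delta(u)$ for all $i$.
\end{lemma}

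\begin{proof}
Choose the signs so that the $u_i$ have a linear dependence with nonnegative coefficients. By the third inequality of Lemma~\ref{lemma:welch}, their mean $\bar u$ satisfies $|\bar u|^2\le3\delta$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $a_*^\perp$, so that $I-A_*=\frac mn\Pi$. Restrict the map $e_i\mapsto u_i$ to $a_*^\perp$ and take its polar decomposition $OT$, where $O$ is an isometry onto $\mathbb R^n$. Then
$$
\bigl\|T-\sqrt{m/n}\,I\bigr\|\le\bigl\|T^2-\tfrac mn I\bigr\|\le\|A-A_*\|.
$$
As $u_i-\bar u=OT\Pi e_i$, the vectors $u_i^*=\sqrt{m/n}\,O\Pi e_i$ are as required.
\end{proof}

\begin{proof}[Deduction of Theorem~\ref{theorem:codes} and Corollary~\ref{corollary:width} from Theorem~\ref{theorem:planks}]
Let $\xi$ be a standard Gaussian vector, $M=\max_i|\xi\cdot u_i|$, and $\lambda=\sqrt E$. Expanding the square in \eqref{eq:P} gives $P=\frac1{2m}e^{-\lambda^2/2}\,\EE e^{\lambda M}$. So we have to show that
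\begin{equation}
\label{eq:integral}
\int_0^\infty e^{\lambda t}\bigl(F_t(u)-F_t^*\bigr)\,dt>0
\end{equation}
when $\delta=\delta(u)>0$ and $m+\lambda$ is large. We allow $\lambda=0$. That case gives the corollary, because the mean width of the convex hull of the $\pm u_i$ is proportional to $\EE M$ and is strictly monotone under inclusion.

Put $t_1=t_0+1+\sqrt{2\ln m}$. On $[t_1,t_1+1]$ we have $p^m\ge1/4$ and $e^{-t^2}\ge cm^{-4}$. By Theorem~\ref{theorem:planks}, the part of \eqref{eq:integral} over $t\ge t_0$ is at least
\begin{equation}
\label{eq:gain}
c\,m^{-4}e^{\lambda(t_0+1)}\min\{1,\delta\}.
\end{equation}

The remaining part equals $\EE\chi(M)-\EE\chi(M_*)$. Here $\chi(y)=\int_{\min\{y,t_0\}}^{t_0}e^{\lambda t}dt$ and $M_*=\max_i|Y_i|$, where $Y_i=\xi\cdot u_i^*$ for a regular simplex $u^*$. Let $\mathcal B$ be the event $M_*<t_0$. Fix $i\ne j$ and split the other indices into disjoint pairs, leaving at most one out. The differences $Y_k-Y_l$ over these pairs have variance at least $2$, are independent of each other and of $(Y_i,Y_j)$, and are at most $2t_0$ in absolute value on $\mathcal B$. The variance of $Y_i\pm Y_j$ is at least $1$. Hence, with an absolute $\kappa<1$,
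\begin{equation}
\label{eq:rare}
\PP(\mathcal B)\le C\kappa^m,\qquad \PP\bigl(\mathcal B,\ |Y_i\pm Y_j|\le2\omega\bigr)\le C\omega\kappa^m\quad(\omega>0).
\end{equation}
We claim that
\begin{equation}
\label{eq:loss}
\EE\chi(M)-\EE\chi(M_*)\ge-C(1+\lambda)e^{\lambda t_0}m^4\kappa^m\min\{1,\delta\}.
\end{equation}
For $\delta>1$ this follows from $\chi\ge0$ and \eqref{eq:rare}. For $\delta\le1$ take $u^*$ from Lemma~\ref{lemma:vectors}. Outside $\mathcal B$ we have $\chi(M)\ge0=\chi(M_*)$. On $\mathcal B$ we have $|\xi|^2=\frac nm\sum Y_i^2\le nt_0^2$, so $|\xi\cdot(u_i-u_i^*)|\le\omega:=Cm\sqrt\delta$ for all $i$. Since $\chi''\ge-\lambda e^{\lambda t_0}$ as a distribution,
$$
\chi(M)-\chi(M_*)\ge-e^{\lambda M_*}(M-M_*)-\lambda e^{\lambda t_0}\omega^2\quad\text{on }\mathcal B .
$$
Write $M_*=\sigma Y_J$ with a random sign $\sigma$ and a random index $J$, and put $L=\sigma\xi\cdot(u_J-u_J^*)$. On $\mathcal B$ we have $M-M_*\le L+2\omega$. Moreover, $M-M_*=L$ unless the two largest $|Y_i|$ differ by at most $2\omega$. By \eqref{eq:rare}, this exceptional part of $\mathcal B$ has probability at most $Cm^2\omega\kappa^m$.

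The vector $\EE[e^{\lambda M_*}\sigma\xi;\ \mathcal B,\ J=i]$ is fixed by all symmetries of the simplex that fix $u_i^*$, and so it is a nonnegative multiple of $u_i^*$. Since $u_i^*\cdot(u_i-u_i^*)\le0$, we get $\EE[e^{\lambda M_*}L;\ \mathcal B]\le0$. This proves \eqref{eq:loss}.

Finally, \eqref{eq:gain} outweighs \eqref{eq:loss} as soon as $e^\lambda/(1+\lambda)>Cm^8\kappa^m$, which holds when $m+\lambda$ is large.
\end{proof}

\section{Shrinking the correlations together with the planks}
\label{section:shrinking}

Suppose that $I-A$ is positive semidefinite and $X$ is a centered Gaussian vector with this covariance matrix. Put
$$
H_t(A)=p^{-m}\,\PP(|X_1|\le t,\ldots,|X_m|\le t),
$$
and use the same definition for matrices of other sizes.

Part (a) of the next lemma is due to \v{S}id\'ak~\cite{sidak1967,sidak1968}. It is also known that $H_t$ does not decrease when the planks are narrowed~\cite{acs}. Part (b) shows that the first effect can be made to dominate the second.

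\begin{lemma}
\label{lemma:flow}
Let $I-A$ be positive semidefinite, $0\le\theta\le1$, and $t\ge1$.

\textup{(a)} We have $H_t(A)\ge H_t(\theta A)$, and $H_t(A)\ge H_t(A')\ge1$ for every principal submatrix $A'$.

\textup{(b)} If $H_t(A)<1+(1-p)/2$, then $H_t(A)\ge H_{s}(\theta A)$ for $s=\sqrt{t^2-(1-\theta)/2}$.
\end{lemma}

\begin{proof}
All quantities are continuous at $\theta=0$ and $\theta=1$, so let $0<\theta<1$. Let $X$ have the nonsingular covariance matrix $I-\theta A$. For any $s>0$, put $F=\PP(\max_i|X_i|\le s)$ and
$$
h_i(x)=\PP(|X_j|\le s\ \text{for all }j\ne i\mid X_i=x).
$$
This function is positive, even, and log-concave by Pr\'ekopa's theorem, so it does not increase for $x>0$. Its Gaussian average over $[-s,s]$ is $\bar h=F/p(s)$. In particular $\bar h\ge\EE h_i(X_i)$, which is the assertion about submatrices.

Plackett's identity~\cite{plackett} says that differentiating $\EE f(X)$ in the covariance of $X_i$ and $X_j$ gives $\EE\,\partial_i\partial_jf(X)$. Collecting the terms by $i$, and differentiating directly in $s$, we get
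$$
\theta\,\partial_\theta F=\phi(s)\sum_i|h_i'(s)|,\qquad \partial_sF=2\phi(s)\sum_ih_i(s).
$$
The first formula completes (a).

Now let $s=s(\theta)$ be as in (b), so that $ds/d\theta=1/(4s)$, and put $H=H_s(\theta A)$. Then
\begin{equation}
\label{eq:flow}
\frac{d}{d\theta}\ln H=\frac{\phi(s)}F\sum_i\left(\frac{|h_i'(s)|}\theta-\frac{\bar h-h_i(s)}{2s}\right).
\end{equation}
Suppose that $H<1+(1-p(s))/2$. By (a),
$$
\bar h/H=p(s)^{m-1}\le\EE h_i(X_i)\le p(s)\bar h+(1-p(s))h_i(s),
$$
and therefore $h_i(s)\ge\bar h/2$. Log-concavity now gives
$$
\bar h-h_i(s)\le\bar h\ln\frac{h_i(0)}{h_i(s)}\le\bar h\,\frac{s|h_i'(s)|}{h_i(s)}\le2s|h_i'(s)|,
$$
so \eqref{eq:flow} is nonnegative. Thus, as $\theta$ decreases from $1$, the value $H$ does not increase while our supposition holds. At the same time $1-p(s)$ increases. Hence the supposition holds all the way.
\end{proof}

\section{A series for the Gaussian measure}
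\label{section:series}

From now on $t$ exceeds a sufficiently large absolute constant, and $\epsilon=e^{-t^2/4}$.

\subsection{The coefficients}

For $l\in\mathbb Z_{\ge0}^m$ put $|l|=\sum l_i$ and
$$
c_l(A)=\prod_i(2l_i-1)!!\ \sum_\mu\prod_{i<j}\frac{a_{ij}^{\mu_{ij}}}{\mu_{ij}!}.
$$
The sum is over loopless multigraphs with edge multiplicities $\mu_{ij}$ in which the vertex $i$ has degree $2l_i$. So $c_l$ is a homogeneous polynomial of degree $|l|$ with nonnegative coefficients. Let $\He_j$ be the monic Hermite polynomials for the weight $\phi$. Put $z_0=1$ and
$$
z_k=\frac{(-1)^k}{p\,(2k-1)!!}\int_{-t}^t\He_{2k}\phi=\frac{(-1)^{k-1}\,2\phi(t)\He_{2k-1}(t)}{p\,(2k-1)!!},\qquad z(l)=\prod_iz_{l_i}.
$$
Note that $z_1$ is the number $z$ of Corollary~\ref{corollary:constant}. The following is a form of the expansion of Krishnamoorthy and Parthasarathy~\cite{kp}.

\begin{lemma}
\label{lemma:series}
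As formal power series in $x_1,\ldots,x_m$,
\begin{equation}
\label{eq:det}
\sum_lc_l(A)\,x_1^{l_1}\cdots x_m^{l_m}=\det\bigl(I-\diag(x)A\bigr)^{-1/2}.
\end{equation}
If $I-A$ is positive semidefinite, then $H_t(A)=\sum_lc_l(A)z(l)$ whenever this series converges absolutely.
\end{lemma}

\begin{proof}
For bounded even functions $f_i$, the expectation $\EE\prod f_i(X_i)$ is analytic in $A$ as long as $I-A$ is positive definite. By Plackett's identity its Taylor series at $A=0$ is
$$
\sum_lc_l(A)\prod_i\frac{(-1)^{l_i}}{(2l_i-1)!!}\int f_i\He_{2l_i}\phi .
$$
If $f_i\phi$ is the centered normal density of variance $1-x_i$, with $0\le x_i<1$, then the $i$th factor is $x_i^{l_i}$ and the expectation is the right hand side of \eqref{eq:det}. If $f_i$ is the indicator of $[-t,t]$ divided by $p$, the factor is $z_{l_i}$. This gives the series for $H_t(\theta A)$ with small $\theta$. It extends to $0\le\theta<1$ by analyticity, and to $\theta=1$ by continuity.
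\end{proof}

\begin{lemma}
\label{lemma:hermite}
There is an absolute $C_0\ge1$ such that for all $k\ge1$
$$
|z_k|\le Z_k,\quad|\partial_tz_k|\le kZ_k,\qquad\text{where }Z_k=\min\{C_0\epsilon k^{-1/4},\ C_0^k\epsilon^{5/3}\}.
$$
\end{lemma}

\begin{proof}
We have $(\phi\He_{2k-1})'=-\phi\He_{2k}$ and $\sqrt{(2k-1)!}/(2k-1)!!\le Ck^{-1/4}$. The first bound in the minimum then follows from Cram\'er's inequality $|\He_j(t)|\le C\sqrt{j!}\,e^{t^2/4}$, see~\cite[22.14.17]{as}. For the second, apply the Cauchy estimate to the generating function $e^{ty-y^2/2}$ on the circle $|y|=\sqrt j$. It gives $|\He_j(t)|\le Cj^{1/4}\sqrt{j!}\,e^{t\sqrt j}$, and $t\sqrt j\le t^2/12+3j$.
\end{proof}

Put $Z_0=1$ and $Z(l)=\prod_iZ_{l_i}$. We also put $g_d(A)=\sum_{|l|=d}c_l(A)$, so that
\begin{equation}
\label{eq:G}
G_A(x):=\sum_dg_d(A)x^d=\det(I-xA)^{-1/2}=\exp\sum_{j\ge2}\frac{\tr A^j}{2j}\,x^j .
\end{equation}
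If $\|A\|_{\op}\le1$ and $\|A\|\le2$, then $|\tr A^j|\le4$. In this case $G_A$ is dominated coefficientwise by $(1-x)^{-2}$, that is, $|g_d(A)|\le d+1$.

\subsection{Pairs of planks}

Sorting the terms of the series by their support, we write
\begin{equation}
\label{eq:split}
H_t(A)=1+\sum_{i<j}\psi_t(a_{ij})+V_t(A),\qquad V_t(A)=\sum_{|\supp l|\ge3}c_l(A)z(l).
\end{equation}
Here $1+\psi_t(\rho)$ is the value of $H_t$ for two variables with correlation $\rho$. By \eqref{eq:det} and Plackett's identity,
\begin{equation}
\label{eq:psi}
\psi_t(\rho)=\sum_{k\ge1}\binom{2k}k4^{-k}z_k^2\rho^{2k}
=\frac1{\pi p^2}\int_0^{|\rho|}\frac{e^{-t^2/(1+x)}-e^{-t^2/(1-x)}}{\sqrt{1-x^2}}\,dx .
\end{equation}
Let $\Psi_t=\binom m2\psi_t(1/n)$ be the contribution of the pairs for the regular simplex. The series shows that $\psi_t$ is a convex function of $\rho^2$ vanishing at zero. Its tangent line at $\rho^2=n^{-2}$ has slope at least $n^2\psi_t(1/n)$. Therefore
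\begin{equation}
\label{eq:pairs}
\sum_{i<j}\psi_t(a_{ij})\ge\Psi_t\Bigl(1+\frac{\delta(A)}2\Bigr)\quad\text{if }\delta(A)\ge0,
\qquad \Psi_t\ge\frac{z_1^2}4\ge\frac{t^2\epsilon^4}7 .
\end{equation}
The numerator in the integral in \eqref{eq:psi} is an integral of $t^2e^{-t^2y}$ over an interval of values $y\ge1/2$. For $t\ge2$ its logarithmic derivative in $t^2$ is thus at most $-1/4$. Since $p$ increases with $t$,
\begin{equation}
\label{eq:narrow}
\Psi_s\ge\Psi_t\,e^{(t^2-s^2)/4}\qquad(2\le s\le t).
\end{equation}
The integral also shows that, for fixed $0<\rho<1$,
\begin{equation}
\label{eq:exponent}
\ln\psi_t(\rho)=-\frac{t^2}{1+\rho}+o(t^2)\qquad(t\to\infty).
\end{equation}

\subsection{The remainder away from the boundary}

In view of \eqref{eq:pairs}, errors of order $\epsilon^5$ will be negligible. Put $\eta_0=1/(4C_0)$.

\begin{lemma}
\label{lemma:crude}
Let $0<\sigma<1$. Suppose that the entries of $N=|A|$ are at most $\eta_0$, that $\|N\|\le2$, and that $\|N\|_{\op}\le1-\sigma$. Then the series $V_t(A)$ converges absolutely and $|V_t(A)|\le C_\sigma\epsilon^5$, where $C_\sigma$ depends only on $\sigma$.
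\end{lemma}

\begin{proof}
We have $|c_l(A)|\le c_l(N)$. If $|\supp l|\ge5$ then $Z(l)\le(C_0\epsilon)^5$. Also $\sum_lc_l(N)\le C_\sigma$, by \eqref{eq:G} and $\tr N^j\le4(1-\sigma)^{j-2}$. This handles such $l$.

If $|\supp l|\in\{3,4\}$ then $Z(l)c_l(N)\le\epsilon^5c_l(Q)$, where $Q=C_0N$ has entries at most $1/4$. Fix the support $S$. The sum $\sum_{\supp l=S}c_l(Q)$ is a power series with nonnegative coefficients in at most six entries of $Q$. By \eqref{eq:G} it converges when all of them equal $1/4$. In each of its monomials, lower every positive exponent by an even number to $1$ or $2$. The degrees of the vertices remain even and positive, so we get a monomial of the same series. It divides the original one and has degree at most $12$. Consequently
$$
\sum_{\supp l=S}c_l(Q)\le C\sum_{\supp l=S,\ |l|\le12}c_l(Q).
$$
The sum of the right hand sides over all $S$ is at most $C\sum_{d\le12}C_0^dg_d(N)\le C$.
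\end{proof}

\section{The remainder near the regular simplex}
\label{section:near}

At spectral radius $1$ the coefficients $g_d$ no longer decay exponentially. Think of $l_i$ as the number of visits of a system of closed walks to the vertex $i$. If the visits are spread over many vertices, then $Z(l)$ is small. If some vertex receives a fixed fraction of them, then the walks themselves have small weight. The next lemma combines these two observations.

Put $r=(8C_0)^{-36}$. For $|l|\ge3$ and for a family of numbers $y=(y_l)$, define
$$
w_l=|l|\bigl(Z(l)\mathbf 1_{|\supp l|\ge3}+z_1^{|l|}\bigr),\qquad
S_{d,k}(y)=\sum_{|l|=d}y_l\sum_i\binom{l_i}k .
$$

\begin{lemma}
\label{lemma:sum}
Let $y_l\ge0$ and $k_0\in\{1,2\}$. If $S_{d,k}(y)\le Bd^4r^{k-2}\binom dk$ for all $d\ge3$ and $k\ge k_0$, then
$$
\sum_{|l|\ge3,\ \max_il_i\ge k_0}w_ly_l\le CB\epsilon^5 .
$$
\end{lemma}

\begin{proof}
Let $d=|l|\ge3$. Since $z_1\le1/2$ and $z_1^3\le C\epsilon^5$, we have $z_1^d\le C\epsilon^52^{-d}$.

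Suppose first that $\max l_i\le d/36$. For $f(k)=-\ln(C_0\epsilon k^{-1/4})$, the ratio $f(k)/k$ decreases on $[1,\infty)$. Hence $\sum_{l_i>0}f(l_i)\ge36f(d/36)$, which gives $Z(l)\le C\epsilon^5d^{-9}$ and $w_l\le C\epsilon^5d^{-8}$. Such $l$ contribute at most
$$
C\epsilon^5\sum_dd^{-8}S_{d,k_0}(y)\le CB\epsilon^5.
$$

For every other $l$ in the sum, $\max l_i\ge k(d):=\max\{k_0,\lceil d/36\rceil\}$. The second bound in Lemma~\ref{lemma:hermite} gives $w_l\le C\epsilon^5(2C_0)^d$. These $l$ contribute at most
$$
C\epsilon^5\sum_d(2C_0)^dS_{d,k(d)}(y)\le CB\epsilon^5r^{-2}\sum_dd^4\bigl(4C_0r^{1/36}\bigr)^d\le CB\epsilon^5.\qedhere
$$
\end{proof}

The sums $S_{d,k}$ for the family $c(A)=(c_l(A))$ are computed as for the occupation field of a loop ensemble, compare~\cite{lejan}. In \eqref{eq:det} put $x_i=x(1+y)$ and $x_j=x$ for $j\ne i$. The determinant then equals $\det(I-xA)\,(1-yM_{A,i}(x))$, where
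$$
M_{A,i}(x)=\sum_{j\ge2}(A^j)_{ii}\,x^j .
$$
Comparing coefficients, we obtain
\begin{equation}
\label{eq:marked}
S_{d,k}(c(A))=\binom{2k}k4^{-k}\,[x^d]\ G_A(x)\sum_iM_{A,i}(x)^k .
\end{equation}
Suppose that $\|A\|_{\op}\le1$ and $\|A\|\le2$, and that the rows of $A$ have lengths $\alpha_i$. Then $|(A^j)_{ii}|\le\alpha_i^2$, so $M_{A,i}$ is dominated coefficientwise by $\alpha_i^2x/(1-x)$. Thus
\begin{equation}
\label{eq:marked-bound}
|S_{d,k}(c(A))|\le(d+1)\binom dk\sum_i\alpha_i^{2k}\qquad(k\ge1).
\end{equation}

\begin{lemma}
\label{lemma:fine}
There is an absolute $\eta\in(0,\eta_0)$ such that the following holds for $n\ge1/\eta$.

\textup{(a)} We have $|V_t(A_*)|+|\partial_tV_t(A_*)|\le C\epsilon^5$.

\textup{(b)} Suppose that $A$ has an eigenvalue $\theta\in(0,1]$, and that $N=|A|$ satisfies $\|N\|_{\op}=1$ and $\delta:=\delta(N)\le\eta$. Then the series $V_t(A)$ converges absolutely and
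$$
|V_t(A)-V_t(A_*)|\le C\epsilon^5(\delta+1-\theta).
$$
\end{lemma}

\begin{proof}
By the Perron--Frobenius theorem, Lemma~\ref{lemma:welch} applies to $N$. Let $\beta_i$ be the lengths of the rows of $N-A_*$, and put $\beta=\|N-A_*\|$ and $\rho_i=n^{-1/2}+\beta_i$. Then $\rho_i^2\le C(1/n+\sqrt\delta)$. We choose $\eta$ so small that this is at most $r$.

Every $Q$ in the segment $[A_*,N]$ has nonnegative entries and satisfies $\|Q\|_{\op}\le1$ and $\|Q\|\le2$. Its rows have lengths $\alpha_i\le\rho_i$. Put $\zeta=\delta+1-\theta$.

\smallskip
\emph{Convergence.}
For such $Q$ we have $\sum_i\alpha_i^{2k}\le4r^{k-1}$. By \eqref{eq:marked-bound} and Lemma~\ref{lemma:sum} with $k_0=1$, we get $\sum_{|l|\ge3}w_lc_l(Q)\le C\epsilon^5$. This proves the absolute convergence. It also proves (a), because $|\partial_tz(l)|\le|l|Z(l)$. For $Q=A_*$ and $k\ge2$ we have the better bound $\sum_i\alpha_i^{2k}\le2r^{k-2}/n$. So Lemma~\ref{lemma:sum} with $k_0=2$ gives
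\begin{equation}
\label{eq:one-over-n}
\sum_{|l|\ge3,\ \max l_i\ge2}w_lc_l(A_*)\le C\epsilon^5/n .
\end{equation}

\smallskip
\emph{Traces.}
The spectrum of $A$ lies in $[-1,1]$. After removing one eigenvalue $\theta$, the remaining $n$ eigenvalues have mean $-\theta/n$. Their squared deviations from the mean add up to $\delta+(1-\theta^2)m/n\le3\zeta$. By Taylor's formula, $|\tr A^j-\theta^j\tr A_*^j|\le Cj^2\zeta$. Together with \eqref{eq:G} this gives
\begin{equation}
\label{eq:traces}
|\tr A^j-\tr A_*^j|\le Cj^2\zeta,\qquad|g_d(A)-g_d(A_*)|\le Cd^3\zeta .
\end{equation}
The same inequalities hold for $N$, with $\delta$ in place of $\zeta$.

\smallskip
\emph{Removing the signs.}
Put $y_l=c_l(N)-c_l(A)\ge0$. The numbers $(N^j)_{ii}-(A^j)_{ii}$ are nonnegative, and by \eqref{eq:traces} their sum over $i$ is at most $Cj^2\zeta$. Replace the factors in \eqref{eq:marked} one at a time. This shows that $S_{d,k}(y)$ is at most the coefficient of $x^d$ in
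$$
(G_N-G_A)\sum_iM_{N,i}^k+k\,G_N\sum_i(M_{N,i}-M_{A,i})M_{N,i}^{k-1}.
$$
Hence $S_{d,k}(y)\le C\zeta d^4r^{k-1}\binom dk$ for $k\ge1$. Lemma~\ref{lemma:sum} yields
$$
|V_t(A)-V_t(N)|\le C\epsilon^5\zeta .
$$

It remains to prove that $|V_t(N)-V_t(A_*)|\le C\epsilon^5\delta$. If all $l_i\le1$ then $z(l)=z_1^{|l|}$. So we may write
\begin{equation}
\label{eq:W}
V_t(Q)=\sum_{d\ge3}z_1^dg_d(Q)+W(Q),\qquad W(Q)=\sum_{|l|\ge3,\ \max l_i\ge2}\omega_lc_l(Q),
\end{equation}
where $\omega_l=z(l)\mathbf 1_{|\supp l|\ge3}-z_1^{|l|}$ satisfies $|l|\,|\omega_l|\le w_l$. By \eqref{eq:traces}, the first sum in \eqref{eq:W} changes by at most $C\epsilon^5\delta$ from $A_*$ to $N$. In $W$ we expand every $c_l$ by Taylor's formula at $A_*$.

\smallskip
\emph{The linear term.}
By symmetry, all partial derivatives of $W$ at $A_*$ are equal. The entries of $A_*$ add up to $m$. So, by Euler's identity for homogeneous polynomials, the linear term is
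$$
\frac1m\sum_{i,j}(N-A_*)_{ij}\cdot\sum_{|l|\ge3,\ \max l_i\ge2}|l|\,\omega_lc_l(A_*).
$$
By Lemma~\ref{lemma:welch} and \eqref{eq:one-over-n}, its absolute value is at most $3m\delta\cdot C\epsilon^5/n\le C\epsilon^5\delta$.

\smallskip
\emph{The quadratic term.}
Let a prime denote differentiation in the direction of the matrix $|N-A_*|$. Since $c_l$ has nonnegative coefficients, its Taylor remainder is bounded in absolute value by the average of $c_l''(Q)\ge0$ over $Q\in[A_*,N]$.

Fix $Q$ and $i$, and put $\Lambda_i=\beta+\beta_i/\rho_i$. For $j\ge2$ and $\nu=0,1,2$,
$$
(\tr Q^j)^{(\nu)}\le4(j\Lambda_i)^\nu,\qquad\bigl((Q^j)_{ii}\bigr)^{(\nu)}\le\rho_i^2(j\Lambda_i)^\nu .
$$
To see the first inequality, bound two factors in the trace by their Frobenius norms and the others by their operator norms. In the second, bound the two outer factors by the lengths of their $i$th rows. Differentiating an outer factor replaces $\rho_i$ by $\beta_i$, and differentiating an inner one replaces $1$ by $\beta$.

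The coefficient $[x^d]\,G_QM_{Q,i}^k$ is a polynomial with nonnegative coefficients in the quantities $\tr Q^j$ and $(Q^j)_{ii}$. In each of its monomials the exponents $j$ add up to $d$. So two differentiations multiply the bound used for \eqref{eq:marked-bound} by at most $d^2\Lambda_i^2$, and
$$
S_{d,k}(c''(Q))\le d^2(d+1)\binom dk\sum_i\Lambda_i^2\rho_i^{2k}.
$$
For $k\ge2$ the last sum is at most $r^{k-2}$ times
$$
\sum_i(\beta\rho_i^2+\beta_i\rho_i)^2\le C\Bigl(\frac{\beta^2}n+\sum_i\beta_i^4\Bigr)\le C\delta .
$$
Here we used $\beta\le4$ and Lemma~\ref{lemma:welch}. Now Lemma~\ref{lemma:sum} with $k_0=2$ bounds the total Taylor remainder by $C\epsilon^5\delta$.
\end{proof}

\section{Proof of the inequality for planks}
\label{section:proof}

Let $I-A$ be the Gram matrix of $u_1,\ldots,u_m$. Theorem~\ref{theorem:planks} asserts that
\begin{equation}
\label{eq:goal}
H_t(A)-H_t(A_*)\ge\epsilon^4\min\{1,\delta(A)\}.
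\end{equation}
In proving this we may assume that
\begin{equation}
\label{eq:assume}
H_t(A)\le H_t(A_*)+\epsilon^4 .
\end{equation}
We first find one threshold for $t$ that works for all $n\ge1/\eta$. Then we treat the finitely many remaining dimensions.

\subsection{High dimensions}

Let $n\ge1/\eta$. Since $\psi_t(\rho)/\rho^2$ increases with $\rho>0$, we have $\Psi_t\le\eta^{-2}\psi_t(\eta)$. By Lemma~\ref{lemma:flow}(a), \eqref{eq:assume}, and Lemma~\ref{lemma:fine}(a),
$$
\psi_t(a_{ij})\le H_t(A)-1\le\eta^{-2}\psi_t(\eta)+C\epsilon^4 .
$$
In view of \eqref{eq:exponent}, for $t$ above an absolute constant this implies that $|a_{ij}|\le\eta_0$ for all $i,j$, and that $H_t(A)<1+(1-p)/2$.

Choose $\theta$ so that $N=\theta|A|$ has $\|N\|_{\op}=1$. Then $\theta\le1$, because $A$ has eigenvalue $1$. Also $\delta(N)\ge0$ by Lemma~\ref{lemma:welch}.

Suppose that $\delta(N)>\eta$, and take $\theta'<\theta$ with $\delta(\theta'A)=\eta/2$. Then $\theta'/\theta\le1-\eta/12$, so Lemma~\ref{lemma:crude} applies to $\theta'A$ with $\sigma=\eta/12$. Using \eqref{eq:split} and \eqref{eq:pairs}, we get
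$$
H_t(A)\ge H_t(\theta'A)\ge H_t(A_*)+\frac\eta4\Psi_t-C\epsilon^5 .
$$
Since $\Psi_t\ge t^2\epsilon^4/7$, this contradicts \eqref{eq:assume} for large $t$.

Thus $\delta(N)\le\eta$. Put $\zeta=\delta(N)+1-\theta$ and $s^2=t^2-(1-\theta)/2$. Note that $t-s\le1-\theta$ and $e^{-s^2/4}\le2\epsilon$. The matrix $\theta A$ has eigenvalue $\theta$, so the two parts of Lemma~\ref{lemma:fine} give
$$
|V_s(\theta A)-V_t(A_*)|\le C\epsilon^5\zeta.
$$
Now Lemma~\ref{lemma:flow}(b), \eqref{eq:pairs}, and \eqref{eq:narrow} yield
\begin{align*}
H_t(A)\ge H_s(\theta A)&\ge1+\Psi_t\Bigl(1+\frac{1-\theta}8\Bigr)\Bigl(1+\frac{\delta(N)}2\Bigr)+V_t(A_*)-C\epsilon^5\zeta\\
&\ge H_t(A_*)+\Bigl(\frac{t^2}{56}-C\epsilon\Bigr)\epsilon^4\zeta .
\end{align*}
If $\theta\ge1/2$ then $\delta(A)=\theta^{-2}\bigl(\delta(N)+(1-\theta^2)m/n\bigr)\le12\zeta$. Otherwise $\zeta\ge1/2$. In both cases \eqref{eq:goal} follows once $t$ exceeds an absolute constant.

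\subsection{A fixed dimension}

Now fix $n\ge2$ and let $t\to\infty$. In this subsection the constants may depend on $n$. By inclusion--exclusion,
\begin{equation}
\label{eq:incl}
F_t(u)=1-m(1-p)+\sum_{i<j}\bigl((1-p)^2+p^2\psi_t(a_{ij})\bigr)+U(u).
\end{equation}
Here $U$ is a signed sum of the Gaussian measures of the polyhedra $\{x:\sigma_ix\cdot u_i\ge t,\ i\in S\}$, with $|S|\ge3$ and $\sigma_i=\pm1$.

Since $3/(2+4/n)>n/m$, we can fix $\rho\in(1/n,1)$ with $\kappa:=3/(2+4\rho)>n/m$. If all $|a_{ij}|\le\rho$, then adding three of the defining inequalities shows that $|x|^2/2\ge\kappa t^2$ on each of these polyhedra. In particular, \eqref{eq:incl} and \eqref{eq:exponent} give $H_t(A_*)-1\le e^{-t^2n/m+o(t^2)}$.

From \eqref{eq:assume} and $\psi_t(a_{ij})\le H_t(A)-1$ we now get $|a_{ij}|\le1/n+o(1)$. Hence $\delta=\delta(A)=o(1)$. By Lemma~\ref{lemma:vectors}, after changing signs we may join a regular simplex $u^*$ to $u$ by a path $u(\tau)$, $0\le\tau\le1$, on which every $u_i$ moves along a great circle with constant speed $O(\sqrt\delta)$. For large $t$ the inequalities $|a_{ij}|<\rho$ hold along the whole path.

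The derivative in $\tau$ of the measure of one of our polyhedra is the sum, over $i\in S$, of the integrals of $\sigma_ix\cdot\dot u_i$ against the Gaussian density over the $i$th facet. Undo the rotation that moves $u_i$. Then the integrand and the hyperplane of the facet are fixed. The other walls have normals that move with speed $O(\sqrt\delta)$, and they stay uniformly transversal to this hyperplane. So the integral is a Lipschitz function of $\tau$, with constant at most $\delta e^{-\kappa t^2+o(t^2)}$.

The derivative of $U$ vanishes at $\tau=0$. Indeed, the gradient of $U$ in $u_i$ at $u^*$ is orthogonal to $u_i^*$ and is fixed by all symmetries of the simplex that fix $u_i^*$. Therefore $|U(u)-U(u^*)|\le\delta e^{-\kappa t^2+o(t^2)}$. By \eqref{eq:incl}, \eqref{eq:pairs}, and \eqref{eq:exponent},
$$
F_t(u)-F_t^*\ge\delta\bigl(e^{-t^2n/m+o(t^2)}-e^{-\kappa t^2+o(t^2)}\bigr)\ge\delta e^{-t^2}
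$$
for large $t$. This completes the proof of Theorem~\ref{theorem:planks}.\qed

\subsection{The limit of infinite dimension}

\begin{proof}[Proof of Corollary~\ref{corollary:constant}]
Write $H^{(m)}$ for $H_t(A_*)$ in size $m$. A singular correlation matrix of size $m$ is the Gram matrix of $m$ unit vectors in $\mathbb R^{m-1}$. Appending an independent variable does not change $H_t$ and produces a configuration that is not regular. By Theorem~\ref{theorem:planks}, the probability in question exceeds $H^{(k+1)}p^k$, and the sequence $H^{(m)}$ decreases. It remains to find its limit.

By \eqref{eq:split} and \eqref{eq:W},
$$
H^{(m)}=\det(I-z_1A_*)^{-1/2}+\bigl(\Psi_t-z_1^2g_2(A_*)\bigr)+W(A_*).
$$
For fixed $t$, the second summand is $O(n^{-2})$ by \eqref{eq:psi}, and the third is $O(1/n)$ by \eqref{eq:one-over-n}. The determinant equals $(1-z_1)(1+z_1/n)^n$, which tends to $(1-z_1)e^{z_1}$.
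\end{proof}

\section{Spherical caps, other codes, and narrow planks}
\label{section:remarks}

\begin{remark}
For $n+1$ vectors the regular simplex is optimal on every sphere centered at the origin~\cite{jltw}. For $n+1$ antipodal pairs this is false in every odd dimension $n\ge3$. So, of the two slicings in~\cite{bkt}, the one that leads to spherical caps cannot give Theorem~\ref{theorem:codes}.

To see this, take a regular simplex and put $y_i=x\cdot u_i^*$. Then $\sum y_i=0$ and $|x|^2=\frac nm\sum y_i^2$. Hence the polytope $\{|y_i|\le1\}$ has squared circumradius $n$ for odd $n$, and $n^2/(n+1)$ for even $n$. For odd $n$, a regular simplex in $\mathbb R^{n-1}$ with one orthogonal vector added gives the smaller value $(n-1)^2/n+1$. A sphere of intermediate radius is covered by the caps of the latter configuration, but not by those of the regular one.
\end{remark}

\begin{remark}
Antipodality cannot be dropped from Theorem~\ref{theorem:codes}. For $n\ge3$ the minimal distance of the code $\{\pm u_i^*\}$, known as the diplo-simplex, can be increased by a perturbation~\cite[Section~3.4 and Appendix~A]{ballinger}. The perturbed code has smaller error probability when $E$ is large enough in terms of $n$.
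\end{remark}

We know no counterexample for narrow planks. The following statement would remove the restriction on $n+E$ from Theorem~\ref{theorem:codes}.

\begin{conjecture}
The inequality $F_t(u)\ge F_t^*$ holds for all $n\ge2$ and all $t>0$.
\end{conjecture}

There is little room in it as $t\to0$. The regular octahedron and the regular hexagonal prism circumscribed about the unit ball of $\mathbb R^3$ have the same volume $4\sqrt3$.

\end{document}
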